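# How large must a Graph Neural Network be to beat greedy on dense random graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are popular solvers for combinatorial optimization, yet they often fail to improve on greedy algorithms on random instances. The known explanation is locality, which applies only to shallow networks on sparse graphs. We determine the power of finite-precision GNNs on dense random graphs, allowing polynomial depth and width, node identifiers, and arbitrary global computation between layers. Suppose each node aggregates $n^\delta$ bits in total. Then the largest independent set that can be found in $G(n,1/2)$ has size $(1+\delta+o(1))\log_2 n$, and we identify the exact exponent of the probability of doing better. In particular, no network with subpolynomial depth, width and precision passes the greedy threshold in Karp's problem. For coloring, the optimal number of colors is $(1+o(1))n/(2\delta\log_2 n)$, so even matching greedy takes $n^{1/2-o(1)}$ bits per node. All lower bounds are unconditional.

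## 1 Introduction

Random graphs are a standard test for GNNs that solve combinatorial optimization problems. Whether these networks improve on greedy algorithms there has been disputed (Schuetz et al., 2022; Angelini and Ricci-Tersenghi, 2023).

One line of work answers this question through *locality*. Gamarnik (2023) showed that constant-depth GNNs cannot asymptotically beat greedy for independent sets in sparse random graphs of large degree. A dense random graph has diameter two, so this argument does not apply to it. The dense case is also the classical one. In $G(n,1/2)$ the largest independent set has about $2\log_2 n$ vertices, and greedy finds about $\log_2 n$. Karp (1976) asked whether an efficient algorithm can find $(1+\varepsilon)\log_2 n$. Another line of work rules this out for *low-degree* and *online* algorithms (Wein, 2022; Huang and Sellke, 2025; Gamarnik et al., 2025). Those results do not cover a deep network that processes the entire graph in every layer.

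We study networks whose layers have the form

$$a_v^{(t)}=\bigoplus_{u\sim v}\mathrm{MESSAGE}_t\big(u,v,h_u^{(t)},h_v^{(t)}\big),\qquad \big(h_v^{(t+1)}\big)_{v}=\mathrm{UPDATE}_t\Big(\big(h_v^{(t)},a_v^{(t)}\big)_{v}\Big). \tag{1}$$

Here $\oplus$ is an associative and commutative operation, such as sum or maximum. The update is an arbitrary function of *all* nodes at once, so virtual nodes and global attention are included. The one resource we charge for is the *budget*, the total number of bits in the aggregates $a_v^{(t)}$ of a single node. Up to a logarithmic factor, this is depth × width × precision. We show that:

- For *independent sets*, beating greedy by a factor $1+\delta$ takes budget $n^{\delta+o(1)}$.
- For *coloring*, every network with budget $n^{1/2-\varepsilon}$ is worse than greedy by a constant factor. With subpolynomial budget, the factor is unbounded.

## 2 Overview of results

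### 2.1 The cost of beating greedy for independent sets

**Theorem (Informal).** *With budget $n^\delta$, where $0<\delta\le1$, one can find an independent set of size $(1+\delta-o(1))\log_2 n$ in $G(n,1/2)$. For $\alpha>1+\delta$, the best possible probability of finding one of size $\alpha\log_2 n$ is*

$$2^{-\frac12\left((\alpha-1)^2-\delta^2+o(1)\right)\log_2^2 n}.$$

The formal statement is Theorem 1. The threshold does not move if we take the best of polynomially many runs (Corollary 5). The lower bound also covers training on the test instance, and any iterative method that uses finite-precision products with the adjacency matrix (Remark 3).

**Why the budget is counted per node.** Already $O(n)$ edge probes suffice to reach $(\frac32-o(1))\log_2 n$ (Feige et al., 2020), and a single GNN layer gathers at least $n$ bits. A bound on total information therefore cannot give the greedy threshold. Our proof uses the fact that *every* vertex set is a bottleneck for the edges inside it.

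### 2.2 The cost of matching greedy for coloring

**Theorem (Informal).** *With budget $n^\delta$, the fewest colors with which one can properly color $G(n,1/2)$ is $(1+o(1))\,n/(2\delta\log_2 n)$.*

The formal statement is Theorem 7. Greedy uses about $n/\log_2 n$ colors, so the two meet at $\delta=1/2$.

## 3 Related Works

**Limits of GNNs for optimization:** The barrier of Gamarnik (2023) rests on results for local algorithms (Gamarnik and Sudan, 2017; Rahman and Virág, 2017). Loukas (2020) proves worst-case depth and width bounds by reductions from distributed computing. Rohatgi et al. (2024) prove worst-case depth and memory bounds by counting the histories of a set of bottleneck nodes. We use their counting argument in Lemma 2.

**Karp's problem:** Hardness is known for the Metropolis process (Jerrum, 1992) and for polynomials of degree $o(\log^2 n)$ (Wein, 2022; Huang and Sellke, 2025). Gamarnik et al. (2025) treat online algorithms with limited look-ahead, and determine the exponent of the success probability up to a constant factor. Their model and ours both contain the greedy independent set algorithm, but theirs requires irrevocable decisions. They stop the algorithm when its partial output reaches a critical size. We adapt this idea to algorithms that have no partial output.

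**Query and communication models:** Feige et al. (2020) ask how large a clique can be found with $n^\beta$ edge probes, and prove an impossibility result for constantly many adaptive rounds. Probes are a special case of our queries (Corollary 6). Splitting a graph's edges among players is an established way to prove streaming and sketching bounds for detecting large cliques (Halldórsson et al., 2012; Rashtchian et al., 2021). We use it for search in a graph with nothing planted. For coloring, Alon and Assadi (2020) obtain a tradeoff of a similar shape for the specific technique of palette sparsification.

## 4 Setup

**Notation.** Fix $p\in(0,1)$ and let $G\sim G(n,p)$ on $V=[n]$. A *pair* is a two-element subset $e\subseteq V$, and $G_e\in\{0,1\}$ indicates whether it is an edge. Put

$$\theta=1-p,\qquad b=1/\theta,\qquad \ell=\log_b n,\qquad \Lambda=\ell\ln n .$$

A probability is *negligible* if it is $e^{-\omega(\ln^2 n)}$.

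We use two classical facts, each holding with probability $1-o(1)$. The independence number of $G$ is $(2+o(1))\ell$ (Grimmett and McDiarmid, 1975). Its chromatic number is $(1+o(1))n/(2\ell)$ (Bollobás, 1988). The greedy algorithms achieve $(1+o(1))\ell$ and $(1+o(1))n/\ell$, respectively (Grimmett and McDiarmid, 1975).

**Definition 1 (Aggregation query).** A query of cost $B\in\{1,2,\dots\}$ at a vertex $v$ consists of a commutative monoid $(A,\oplus)$ with $|A|\le 2^B$ and functions $f_u:\{0,1\}\to A$ for $u\ne v$. Its answer is $\bigoplus_{u\neq v}f_u(G_{uv})$.

**Definition 2 (Aggregation protocol).** A deterministic protocol makes a sequence of aggregation queries and then produces an output. Each query, and the output, is an arbitrary function of all earlier answers. The protocol has *budget* $q$ if, on every input and at every vertex, the queries at that vertex cost at most $q$ in total. A randomized protocol is a distribution over deterministic ones.

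**Remark 3 (What the model contains).** Consider a network of the form (1) with $T$ layers, whose messages have $w$ fixed-point coordinates of $s$ bits each. An exact sum, maximum or minimum of one coordinate costs $O(s+\log n)$. Means and softmax attention over neighbors are computed from such aggregates. The network is therefore a protocol with budget $O(Tw(s+\log n))$, whatever its weights, identifiers and random features.

Multiplying the adjacency matrix by a vector of $s$-bit numbers costs $O(s+\log n)$ per vertex. Reading one row costs one bit per vertex, so each step of greedy decoding of an independent set costs one bit.

A finite-precision backward pass also accesses the graph through sums over edges, which can be grouped by an endpoint. If the message functions have $P$ parameters, then $R$ gradient steps on the test instance cost $O(R(Tw+P)(s+\log n))$. Trainable per-node embeddings add nothing to this bound.

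**Remark 4 (What it does not contain).** Finite precision is necessary, because one exact real sum can encode a whole row. Non-associative aggregators, higher-order layers and precomputed structural encodings are covered only if the cost of simulating them is charged. Computation between queries is free. This strengthens our lower bounds, but our matching protocols use it for exhaustive search and are not claimed to be efficient.

## 5 The exact tradeoff for independent sets

**Theorem 1 (Main, budget versus solution size).** *Fix $p\in(0,1)$, $\delta\in(0,1]$ and $\alpha>1+\delta$. Let $c=\frac12\big((\alpha-1)^2-\delta^2\big)$.*

1. *Every protocol with budget $n^\delta$ outputs an independent set of size at least $\alpha\ell$ with probability at most $e^{-(c-o(1))\Lambda}$. The $o(1)$ is uniform over protocols.*
2. *Some protocol with budget $n^\delta$ outputs an independent set of size at least $(1+\delta-o(1))\ell$ with probability $1-o(1)$. It reaches size $\alpha\ell$ with probability at least $e^{-(c+o(1))\Lambda}$.*

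**Upper bound.** Run greedy until about $n^\delta$ candidates remain, then read the graph on those candidates and solve it exactly. The analysis is in Appendix A.

**Lower bound.** Call a pair *exposed* when the answers so far make it noticeably more likely to be a non-edge. We show that the exposed pairs can be oriented with out-degree $n^{\delta+o(1)}$. It follows that, at some time, the eventual output splits as $K\cup J$. The set $K$ has about $\ell$ vertices and lies in a few out-neighborhoods, while $J$ contains almost no exposed pairs.

There are only about $e^{\delta^2\Lambda/2}$ independent choices of $K$, and each leaves very few candidates for $J$. The probability that $J$ is independent is about $e^{-(\alpha-1)^2\Lambda/2}$. The product of these two quantities is the claimed bound.

### 5.1 Splitting the aggregates

Answers to queries make the pairs dependent. We control this dependence by revealing slightly more than the protocol asks for.

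Fix a deterministic protocol with integer budget $q$, and a map $\chi$ from pairs to $[m]$. We call the fibers of $\chi$ *parts*. A vertex set is *rainbow* if the pairs inside it lie in distinct parts.

Replace each query by $m$ *steps*, where the $i$-th step returns

$$\bigoplus_{u:\,\chi(uv)=i}f_u(G_{uv}).$$

These $m$ values determine the original answer. The protocol runs as before, and its output does not depend on $\chi$. There are at most $nq$ queries, and we pad with constant-answer steps so that there are exactly $N=mnq$ steps.

Let $\Pi_t$ be the list of the first $t$ answers, and put

$$x_t(e)=\Pr[G_e=0\mid\Pi_t].$$

For each $e$, this is a martingale starting at $\theta$.

**Lemma 2.** *For every $t$:*

1. *Given $\Pi_t$, the restrictions of $G$ to the $m$ parts are independent. If $t<N$, then $x_{t+1}$ and $x_t$ agree outside a single part, which is determined by $\Pi_t$.*
2. *Fix $S\subseteq V$ and the values $G_e$ for all $e\not\subseteq S$. As the remaining values vary, $\Pi_t$ takes at most $2^{mq|S|}$ values.*

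*Proof.* Given $\Pi_t$, the next answer is a known function of one part. By induction, each event $\{\Pi_t=\pi\}$ is an intersection of $m$ events, one depending on each part, and a step changes only one of these events. The parts are independent to begin with, so the first statement follows.

For the second, consider a step at a vertex outside $S$. It involves only fixed pairs, so its answer is determined by the earlier answers. The answers at vertices of $S$, written in order and padded with zeros, form a string of $mq|S|$ bits. We can reconstruct $\Pi_t$ from this string one step at a time. ∎

**Remark 5.** Part 1 is the rectangle property of communication protocols. Part 2 is the bottleneck count of Rohatgi et al. (2024, Lemma 2), applied to an arbitrary set $S$. Making an unknown set rainbow by choosing $\chi$ at random is color-coding (Alon et al., 1995).

Fix a constant $\eta\in(0,p)$, and put

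$$\rho=\theta+\eta,\qquad \lambda=\frac{\ln(1/\rho)}{\ln b},\qquad D=\frac{2(mq+\ln^3 n)}{\eta^2}.$$

Note that $\lambda\to1$ as $\eta\to0$. The pairs *exposed* at time $t$ form the graph $F_t=\{e:x_t(e)>\rho\}$, which is determined by $\Pi_t$. Call $F_t$ *sparse* if it has at most $D|S|$ pairs inside $S$, for every $S\subseteq V$.

**Lemma 3.** *If $N=n^{O(1)}$, then all of $F_0,\dots,F_N$ are sparse, except with negligible probability.*

*Proof.* Fix $t$ and a nonempty $S$. Let $F$ be the set of pairs of $F_t$ inside $S$, and let $\mathcal B$ be the event $|F|>D|S|$. On $\mathcal B$, let $Y\in[0,1]$ be the fraction of $F$ consisting of non-edges.

The event $\mathcal B$ is determined by $\Pi_t$, and on it $\mathbb E[Y\mid\Pi_t]>\theta+\eta$. Hence

$$\Pr[\mathcal B,\ Y\ge\theta+\eta/2]\ge(\eta/2)\Pr[\mathcal B].$$

Now condition instead on all pairs not inside $S$. The pairs inside $S$ remain independent, and by Lemma 2 the set $F$ belongs to a fixed list of at most $2^{mq|S|}$ sets. Apply Hoeffding's inequality to each listed set of size greater than $D|S|$:

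$$\Pr[\mathcal B,\ Y\ge\theta+\eta/2]\le2^{mq|S|}e^{-\eta^2D|S|/2}\le e^{-|S|\ln^3n}.$$

Summing over $t$ and $S$ bounds the failure probability by $(N+1)(2/\eta)\sum_{j\ge1}(ne^{-\ln^3n})^j$, which is negligible. ∎

We also need two properties of $G$ itself, proved in Appendix A. The second uses the counting method of Kleitman and Winston (1982).

**Lemma 4.** *Let $L=\lceil\ln^3n\rceil$ and $k_0=\lceil\ell\rceil$. Except with negligible probability, both of the following hold.*

1. *For every $k_0$-set $K$, fewer than $L$ vertices outside $K$ have no neighbor in $K$.*
2. *For all $k\ge 1$ and $M\ge2$, every set of at most $M$ vertices contains at most*
$$(L+1)^k\exp\Big(\frac{\ln^2M}{2\ln(1/\rho)}+O(\ln M)\Big)$$
*independent sets of size at most $k$. The implied constant depends only on $\rho$.*

### 5.2 Proof of the lower bound

*Proof of Theorem 1, Part 1.* Let $k=\lceil\alpha\ell\rceil$, and take $\eta$ small enough that $\alpha(1-2\eta)>1$. By averaging, we may assume that the protocol is deterministic. We may also assume that its output $C$ has exactly $k$ vertices.

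Append one query at each $v\in C$, asking for the OR of $G_{uv}$ over $u\in C\setminus\{v\}$. The budget is now $q=\lfloor n^\delta\rfloor+1$. Whenever $C$ is independent, we have $x_N(e)=1$ for all $e\subseteq C$.

Let $m=k^4$. A uniformly random $\chi$ fails to make a given $k$-set rainbow with probability at most $k^4/(8m)=1/8$. Since $C$ does not depend on $\chi$, we can fix $\chi$ such that

$$\Pr[C\text{ is independent}]\le2\Pr[C\text{ is independent and rainbow}]. \tag{2}$$

**Containers.** If $F_t$ is sparse, orient it as follows. Repeatedly delete the first vertex of minimum degree, and direct its remaining pairs away from it. Each out-neighborhood $O_t(v)$ then has size at most $2D$.

Suppose $F_{t-1}$ and $F_t$ are both sparse. A *container at time $t$* is a union of at most $2/\eta$ sets of the form $O_{t-1}(v)$ or $O_t(v)$. There are at most $(2n+1)^{2/\eta}$ containers, each of size at most $4D/\eta=n^{\delta+o(1)}$.

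Let $K,J$ be disjoint sets with $|K|=k_0$ and $|J|=k-k_0$. Call $(K,J)$ *admissible at time $t\geq 1$* if:

- $F_{t-1}$ and $F_t$ are sparse, and $K$ lies in a container at time $t$;
- $K\cup J$ is rainbow;
- at most $\eta k^2+1$ pairs inside $J$ belong to $F_t$.

Admissibility at time $t$ is determined by $\Pi_t$.

**A successful output has an admissible split.** Suppose all $F_t$ are sparse and $C$ is independent and rainbow. For each $t$, build a set $W_t$, starting from the empty set. While some vertex $v$ has $|O_t(v)\cap(C\setminus W_t)|\ge\eta k$, add $O_t(v)$ to $W_t$.

There are at most $1/\eta$ additions. When they stop, every vertex has fewer than $\eta k$ out-neighbors in $C\setminus W_t$. Therefore

$$\big|\{e\in F_t:e\subseteq C\setminus W_t\}\big|\le\eta k\,|C\setminus W_t|. \tag{3}$$

Since $F_0$ is empty, so is $W_0$. At time $N$ all pairs inside $C$ are exposed, and (3) gives $|C\setminus W_N|\le2\eta k+1$. Thus $|C\cap W_N|\ge k_0$ for large $n$.

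Let $t\ge1$ be the first time with $|C\cap W_t|\ge k_0$. Choose a $k_0$-set $K$ with

$$C\cap W_{t-1}\subseteq K\subseteq C\cap(W_{t-1}\cup W_t),$$

and let $J=C\setminus K$. Then $K$ lies in a container at time $t$. By (3), at most $\eta k^2$ pairs inside $J$ belong to $F_{t-1}$. Since $C$ is rainbow, Lemma 2 shows that $x_t$ and $x_{t-1}$ differ on at most one pair inside $C$. Hence $(K,J)$ is admissible at time $t$.

**Admissible splits are rarely independent.** Now fix a deterministic time $t$. Let $\mathcal E_{K,J}$ be the event that $G$ has no edge inside $K$ and no edge between $K$ and $J$. Let $X_t$ count the admissible $(K,J)$ for which $\mathcal E_{K,J}$ holds.

Suppose $G$ satisfies Lemma 4. To bound $X_t$, choose a container, then an independent $k_0$-set $K$ inside it, and then $J$ among the fewer than $L$ common non-neighbors of $K$. This gives

$$X_t\le(2n+1)^{2/\eta}(L+1)^{2k}\exp\Big(\frac{(\delta+o(1))^2\ln^2n}{2\ln(1/\rho)}\Big)=\exp\Big(\Big(\frac{\delta^2}{2\lambda}+o(1)\Big)\Lambda\Big).$$

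We always have $X_t\le n^k=e^{O(\ln^2n)}$, and Lemma 4 fails with negligible probability. So the same bound holds for $\mathbb EX_t$.

If $(K,J)$ is admissible, the pairs inside $K\cup J$ lie in distinct parts. By Lemma 2 they are independent given $\Pi_t$, so

$$\Pr[K\cup J\text{ is independent}\mid\Pi_t]=\Pr[\mathcal E_{K,J}\mid\Pi_t]\prod_{e\subseteq J}x_t(e)\le\Pr[\mathcal E_{K,J}\mid\Pi_t]\;\rho^{\binom{k-k_0}{2}-\eta k^2-1}.$$

Sum over admissible $(K,J)$ and take expectations. The probability that some split admissible at time $t$ has independent union is at most

$$\mathbb EX_t\cdot\rho^{\binom{k-k_0}{2}-\eta k^2-1}\le\exp\Big(\Big[\frac{\delta^2}{2\lambda}-\lambda\Big(\frac{(\alpha-1)^2}{2}-\eta\alpha^2\Big)+o(1)\Big]\Lambda\Big).$$

Finally, sum over the $N=n^{O(1)}$ times, add the negligible probability from Lemma 3, and apply (2). These operations affect only the $o(1)$ term, and none of the estimates depends on the protocol. Letting $\eta\to0$ after $n\to\infty$ gives the exponent $-c$. ∎

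### 5.3 Restarts and edge probes

**Corollary 5.** *Fix $\varepsilon>0$. Run $e^{o(\ln^2n)}$ protocols, chosen in advance and each with budget $n^\delta$, on the same graph $G$. With probability $1-o(1)$, none outputs an independent set of size at least $(1+\delta+\varepsilon)\ell$.*

*Proof.* Apply Theorem 1 and a union bound. ∎

**Corollary 6.** *Fix $\beta\in[1,2)$ and $\varepsilon>0$. An algorithm making $Q\le n^\beta$ fully adaptive edge probes finds an independent set of size at least $(1+\beta/2+\varepsilon)\ell$ with probability $o(1)$.*

*Proof.* Assume no pair is probed twice. Make each probe as a one-bit query at the endpoint that has been charged less so far. At most $\sqrt Q$ vertices ever reach charge $\lceil\sqrt Q\rceil$. Once a vertex reaches this charge, it pays only for probes to other such vertices. The budget is therefore at most $2\sqrt Q+1$. Apply Theorem 1 with $\delta$ slightly larger than $\beta/2$. ∎

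By complementing the graph, the same bound holds for cliques in $G(n,1/2)$. It matches the value $1+\beta/2$ attained in Feige et al. (2020).

## 6 Small budgets lose to greedy for coloring

Greedy finds one independent set of size about $\ell$ with logarithmic budget, by having many vertices examine the same few rows. A coloring needs such sets to cover almost all vertices. Most vertices, however, lie in few exposed pairs, and we show that this forces much smaller color classes.

**Theorem 7.** *Fix $p\in(0,1)$, $\delta\in(0,1]$ and $\varepsilon\in(0,1)$.*

1. *Every protocol with budget $n^\delta$ outputs a proper coloring with at most $(1-\varepsilon)n/(2\delta\ell)$ colors with probability $o(1)$.*
2. *Some protocol with budget $n^\delta$ outputs a proper coloring with $(1+o(1))n/(2\delta\ell)$ colors with probability $1-o(1)$.*

For Part 1, assume the protocol is deterministic. Append a one-bit query at each vertex, asking whether it has a neighbor of its own color. Use the construction of Section 5.1 with

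$$q=\lfloor n^\delta\rfloor+1,\qquad k=\lceil(2+\varepsilon)\delta\ell\rceil,\qquad m=k^5,$$

and with $\eta$ small enough that $(2+\varepsilon)\lambda>2$.

Let $F^*=\bigcup_{t\le N}F_t$ and $\Delta=\lceil mqk\ln n/\eta^2\rceil=n^{\delta+o(1)}$. A vertex is *light* if its degree in $F^*$ is at most $\Delta$. A *witness* is a rainbow $k$-set of light vertices with $x_N(e)=1$ for every pair $e$ inside it.

**Claim 8.** *Let $\chi$ be uniformly random and independent of $G$. The probability that the protocol outputs a coloring as in Part 1, but there is no witness, is $o(1)$.*

*Proof.* First fix $\chi$. The martingale maximal inequality and Pinsker's inequality give

$$\Pr[e\in F^*]\le\frac{\mathbb E(x_N(e)-\theta)^2}{\eta^2}\le\frac{I(G_e;\Pi_N)}{2\eta^2},$$

where mutual information is in nats. The $G_e$ are independent, so $\sum_eI(G_e;\Pi_N)\le H(\Pi_N)$. Lemma 2 with $S=V$ gives $H(\Pi_N)\le mnq$. Hence $\mathbb E|F^*|\le mnq/(2\eta^2)$, and the expected number of vertices that are not light is at most $n/(k\ln n)$.

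Cut each color class into as many disjoint $k$-sets as possible, by a fixed rule, and call these sets *cells*. The cells do not depend on $\chi$. There are at most $n/k$ of them, and each fails to be rainbow with probability at most $1/k$. By Markov's inequality, with probability $1-o(1)$ only $o(n/k)$ cells are not rainbow or contain a vertex that is not light.

If the protocol succeeds, the number of vertices outside the cells is at most

$$(k-1)\frac{(1-\varepsilon)n}{2\delta\ell}\le(1-\varepsilon/2)n.$$

So there are at least $\varepsilon n/(2k)$ cells. The appended queries give $x_N(e)=1$ inside each of them. Except with probability $o(1)$, one of these cells is a witness. ∎

**Claim 9.** *Uniformly in $\chi$, a witness exists with probability $o(1)$.*

*Proof.* We give short descriptions of vertex sets that name each vertex before most of its pairs are exposed.

Let $\sigma=\lceil\sqrt k\rceil$. For each vertex, list its neighbors in $F^*$ in order of first exposure, breaking ties by index. A *description* consists of $\sigma$ vertices, called *seeds*, and $k-\sigma$ instructions $(i,r)\in[\sigma]\times[\Delta]$. There are at most $n^\sigma(\sigma\Delta)^k$ descriptions.

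The seeds are *named* at time $0$. Instruction $(i,r)$ names the $r$-th vertex in the list of the $i$-th seed, if there is one, at the time it enters that list. For a fixed description, the vertices named by time $t$ are determined by $\Pi_t$.

Call a pair of named vertices *fresh* if it is not in $F_\tau$, where $\tau$ is the later of their two naming times. If the vertices named by time $t$ are distinct and form a rainbow set, put

$$Z_t=\prod_e\frac{x_t(e)}{\rho},$$

where $e$ ranges over the fresh pairs among them. Otherwise put $Z_t=0$.

Then $Z_t$ is a nonnegative supermartingale with $Z_0\le1$. Indeed, by Lemma 2, at most one existing factor can change in a step. Its identity is determined by $\Pi_t$, and its conditional mean is unchanged. Each new factor is at most $1$, and a failure to be distinct or rainbow is permanent. By Markov's inequality and a union bound, the probability that some description has

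$$Z_N\ge\rho^{-\binom k2+k^{3/2}} \tag{4}$$

is at most

$$n^\sigma(\sigma\Delta)^k\rho^{\binom k2-k^{3/2}}=\exp\Big(k\delta\ln n\Big[1-\frac{(2+\varepsilon)\lambda}{2}\Big]+o(\ln^2n)\Big)=o(1).$$

It remains to show that a witness $C$ has a description satisfying (4). For $v\in C$, order $C\setminus\{v\}$ by the time at which the pair with $v$ is first exposed. These times are distinct, because $C$ is rainbow.

Choose the seeds as a uniformly random $\sigma$-subset of $C$. For a non-seed $v$, let $j(v)$ be the position of the first seed in its order. Given that $v$ is not a seed, $j(v)$ has mean $k/(\sigma+1)\le\sqrt k$. So some choice of seeds has $\sum_vj(v)\le k^{3/2}$. Describe each non-seed $v$ by its position in the list of its first seed. This position is at most $\Delta$, because the seed is light.

Suppose $\{u,v\}\subseteq C$ is not fresh, and $v$ is named no earlier than $u$. Since $F_0$ is empty, $v$ is not a seed. The pair was exposed by the time $v$ was named, so $u$ is among the first $j(v)$ vertices in the order of $v$. Thus at most $k^{3/2}$ pairs are not fresh. Every fresh pair has $x_N(e)=1$, which proves (4). ∎

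*Proof of Theorem 7.* Part 1 follows from Claims 8 and 9.

For Part 2, partition $V$ into blocks with sizes between $n^\delta/3$ and $n^\delta$. Probe all pairs inside each block, and color each block optimally with its own palette. The budget is at most $n^\delta$.

The chromatic number of a block of size $u$ has variance at most $u$, by the vertex-exposure martingale. Together with Bollobás's theorem, this shows that its mean is $(1+o(1))u/(2\log_bu)$. The blocks are independent, so the total number of colors has mean $(1+o(1))n/(2\delta\ell)$ and variance at most $n$. Chebyshev's inequality completes the proof. ∎

## 7 Conclusions and future work

On dense random graphs, the number of bits each node aggregates determines, to leading order, the best independent set and the best coloring that a network of the form (1) can find. The lower bounds allow unrestricted global attention. They do not settle Karp's question for all polynomial-time algorithms, which can afford to read the whole graph.

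Two extensions are not covered by our proofs. One is to graphs of degree $n^\gamma$ with $\gamma<1$, where solutions are too large to be made rainbow cheaply. The other is to nodes that compute arbitrary functions of their rows, where an answer can no longer be split across parts.

## Appendix A: Omitted Proofs from Section 5

*Proof of Lemma 4.* Since $\theta^{k_0}\le1/n$, the first property fails with probability at most

$$n^{k_0}\binom nL\theta^{k_0L}\le n^{k_0}/L!,$$

which is negligible.

For the second, we may assume that in every set of at least $L$ vertices, at most a $\rho$ fraction of the pairs are non-edges. By Hoeffding's inequality, this fails with probability at most $\sum_{u\ge L}n^ue^{-\eta^2u(u-1)}$, which is also negligible.

Let $i(M)$ be the largest number of independent sets of size at most $k$ inside a set of at most $M$ vertices. For $M\le L$ we have $i(M)\le(L+1)^k$.

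Now let $M>L$ and $|W|\le M$. As long as at least $L$ vertices of $W$ remain, one of them has at most $\rho M$ non-neighbors among the remaining vertices. Delete it and repeat. An independent subset of $W$ that is not contained in the final remainder has a first deleted vertex. Its other vertices lie among that vertex's non-neighbors at the time of deletion. Hence

$$i(M)\le(L+1)^k+M\,i(\rho M).$$

Put $g(M)=\max\{1,\ i(M)/(L+1)^k\}$. Then $g(M)=1$ for $M\le L$, and $g(M)\le2M\,g(\rho M)$ for $M>L$. Iterating,

$$\ln g(M)\le\sum_{j\ge0:\ \rho^jM\ge1}\ln(2\rho^jM)\le\frac{\ln^2M}{2\ln(1/\rho)}+O(\ln M).\qquad∎$$

*Proof of Theorem 1, Part 2.* We use greedy followed by exhaustive search, as in Feige et al. (2020). Start with $R=V$. While $|R|>n^\delta/2$, move the first vertex $u$ of $R$ to the output, query $G_{uv}$ at each remaining $v\in R$, and discard the neighbors of $u$. Abort if this takes more than $2\ell$ iterations. Then probe all pairs inside $R$, and add a maximum independent set of $G[R]$ to the output. For large $n$ the budget is at most $n^\delta$.

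Each iteration replaces $|R|$ by a $\mathrm{Bin}(|R|-1,\theta)$ variable, and leaves the pairs inside the new $R$ unexamined. By Chernoff's bound, with probability $1-o(1)$ every iteration multiplies $|R|$ by $\theta+o(1)$. The loop then ends after $j=(1-\delta+o(1))\ell$ iterations, with $u:=|R|=\Theta(n^\delta)$.

Condition on such a history. Then $G[R]\sim G(u,p)$, so with probability $1-o(1)$ it has an independent set of size $(2\delta-o(1))\ell$. This proves the first assertion.

For the second, let $r=\lceil\alpha\ell\rceil-j=(\alpha-1+\delta+o(1))\ell$, and let $X$ count the independent $r$-sets of $G[R]$. Then

$$\mathbb EX=\binom ur\theta^{\binom r2}=\exp\Big(\Big[\delta(\alpha-1+\delta)-\frac{(\alpha-1+\delta)^2}{2}+o(1)\Big]\Lambda\Big)=e^{-(c+o(1))\Lambda}.$$

Since $\alpha-1>\delta$, we have $u\,\theta^{(r-1)/2}\le1$ for large $n$. Therefore

$$\frac{\mathbb EX^2}{\mathbb EX}=\sum_{i=0}^r\binom ri\binom{u-r}{i}\theta^{i(2r-i-1)/2}\le\sum_{i=0}^r\binom ri\big(u\,\theta^{(r-1)/2}\big)^i\le2^r.$$

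By Cauchy–Schwarz, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge2^{-r}\,\mathbb EX=e^{-(c+o(1))\Lambda}$. ∎
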